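# The exact complexity of the fused Lasso, with applications to robust learning for Lipschitz and convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical complexity of the fused Lasso norm $\eta\|\cdot\|_1+\beta\|\cdot\|_{TV}$ on $\mathbb R^p$. We first prove two-sided bounds for every signal and every pair $(\eta,\beta)$. For the best pair, we give an explicit formula which is exact to first order as soon as the complexity is large compared with the number of jumps. In particular, $s\ll p$ separated bumps of a common length are recovered from $(2+o(1))s\log(p/s)$ Gaussian measurements and no fewer, whatever that length. Each norm alone may need $p^{1/3}$ measurements for a single bump. We also compute the local Gaussian mean width of the fused Lasso ball, which solves a problem left open by Chinot, Lecué and Lerasle. We then turn to learning with Lipschitz and convex losses. Since the sparsity equation loses a polynomial factor for this norm, we prove a meta-theorem for minmax median-of-means estimators that avoids it. The Gaussian rates of the fused Lasso follow under weak moment assumptions and with adversarial outliers.

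## 1. Introduction

Regularized empirical risk minimizers (RERM) achieve rates governed by the structure of the target, provided that the regularization norm suits this structure. When the target has two structures, it is common to add two norms. The best known example is the fused Lasso of Tibshirani et al. (2005), which adds the $\ell_1$ and total variation (TV) norms to estimate vectors that are both sparse and piecewise constant.

Each norm has been studied extensively on its own. A vector with $k\ll p$ nonzero coordinates is recovered by $\ell_1$ minimization from about $2k\log(p/k)$ Gaussian measurements (Donoho and Tanner, 2009). For TV and $s$ jumps, the worst case is $\sqrt{sp}$ up to logarithms (Cai and Xu, 2015), while $s\log^2p$ suffices for evenly spread jumps (Genzel et al., 2022). Related denoising bounds are given by Dalalyan et al. (2017) and Guntuboyina et al. (2020). Much less is known about the sum. Rinaldo (2009) studies it in denoising, and Liu et al. (2024) bound its sample complexity from above. For other pairs of structures, such as sparsity and low rank, Oymak et al. (2015) show that combining the norms does not improve the order obtained with the better one.

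Our starting point is Chinot et al. (2020b), who analyse RERM and minmax median-of-means (MOM) estimators for any Lipschitz convex loss and any norm. For the fused Lasso, they bound the local Gaussian mean width by the smaller of the two individual widths. They leave open the true width, the sparsity inducing power of the norm and the right choice of the mixture parameters.

The first main result of this paper answers these questions. Suppose that $t$ has $k$ nonzero coordinates, grouped in constant pieces of lengths $m_j$. Let $H$ be, up to a constant, the sum of the inverse lengths of its locally extremal pieces. The complexities of the three optimally tuned procedures have the following orders.

| Lasso | Total variation | Fused Lasso |
|---|---|---|
| $k\log\frac{ep}k$ | $\sqrt{pH}+\sum_j\log(em_j)$ | $\sqrt{kH}\log\frac{ep}k+\sum_j\log(em_j)$ |

The last one is attained for $\beta/\eta=\sqrt{k/H}$, and it can be exponentially smaller than both of the others. Theorem 2 gives its exact leading term, as well as the exact constant in the $\sqrt{sp}$ law for TV.

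The second main result carries these rates over to robust learning. The sparsity equation of Lecué and Mendelson (2018), on which Chinot et al. (2020b) rely, cannot give them. We replace it by the distance from the noise to the subdifferential, a quantity familiar from compressed sensing (Chandrasekaran et al., 2012; Amelunxen et al., 2014). We also remove the subgaussian assumption that Chinot et al. (2020b) make for TV.

The proofs use several known tools. These are the level-set description of TV problems (Chambolle and Darbon, 2009), Kac's formula for the maximum of a random walk (Kac, 1954), and the mean truncated variation of Brownian motion (Łochowski and Miłoś, 2013). The last of these is related to the taut string energy of Lifshits and Setterqvist (2015).

Section 2 fixes the notation and Section 3 states the complexity results. Section 4 contains the meta-theorem and Section 5 the applications. Proofs are gathered in Sections 7–11.

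## 2. Background and notations

For $\eta,\beta\ge0$ and with the convention $t_0=0$, let
$$\|t\|_{\eta,\beta}=\eta\sum_{i=1}^p|t_i|+\beta\sum_{i=1}^p|t_i-t_{i-1}|.$$
Its unit ball is $B_{\eta,\beta}$, and $B_2$ is the Euclidean unit ball. Let $G$ be a standard Gaussian vector in $\mathbb R^p$, and let $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$.

**Definition 1.** The **complexity** of $t$ and its **optimal complexity** are
$$D_t(\eta,\beta)=\mathbb E\operatorname{dist}^2\big(G,(\partial\|\cdot\|_{\eta,\beta})_t\big),\qquad D_t^*=\inf_{\eta,\beta\ge0}D_t(\eta,\beta),$$
where dist is the Euclidean distance.

The number $D_t(\eta,\beta)$ is the normalized risk of the fused Lasso denoiser in the small noise limit (Oymak and Hassibi, 2016). Section 5 shows that it also governs exact recovery and learning rates.

The letter $c$ denotes a positive absolute constant that may vary between occurrences, and $c(\varepsilon)$ depends only on $\varepsilon$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $x\wedge y=\min(x,y)$, $\log_+=\max(\log,0)$ and $\xi(S)=\sum_{i\in S}\xi_i$.

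## 3. Complexity of the fused Lasso norm

### 3.1 Main quantities

The **pieces** of $t$ are the maximal intervals on which it is constant. Number them $1,\dots,J$. Piece $j$ has length $m_j$, and its value has sign $\sigma_j\in\{-1,0,1\}$.

Let $a_j$ be the sign of the value to the left of the piece minus the value on the piece. Define $b_j$ in the same way on the right, with $b_J=0$. Then $d_j=|a_j|+|b_j|$ counts the jumps bordering the piece. Put $\chi_j=a_j+b_j$, except that $\chi_1=0$ when $\sigma_1=0$. Thus an inner piece has $|\chi_j|=2$ if it is a local extremum, and $\chi_j=0$ otherwise.

**Definition 2.** For $t\ne0$, let $k$ be the number of nonzero coordinates and $s$ the number of nonzero pieces. Put
$$H=\sum_j\frac{\chi_j^2}{m_j},\qquad m_*=\sqrt{k/H},\qquad\omega=\log\frac{ep}k,$$
$$\Lambda=\sum_{\sigma_j\ne0}\log(em_j),\qquad\Lambda_*=\frac12\sum_jd_j\log_+(m_j\wedge m_*).$$

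The exact constants involve two more quantities.

**Definition 3.** Let
$$\mathcal B(\eta,\beta)=\sum_{\sigma_j\ne0}\frac{(\eta\sigma_jm_j-\beta\chi_j)^2}{m_j}+\sum_{\sigma_j=0}\frac{(\beta|\chi_j|-\eta m_j)_+^2}{m_j},\qquad\kappa(\eta,\beta)=\inf_{n=1,2,\dots}\frac{2\beta+\eta n}{\sqrt n}.$$
The **effective sparsity** of $t$ is
$$\Gamma=\min_{\eta>0,\ \beta\ge0}\ \mathcal B(\eta,\beta)/\kappa^2(\eta,\beta).$$
With $Q(x)=\int_x^\infty\frac{y\,dy}{e^y-1}$, the **effective logarithm** is defined for $u\ge1$ by
$$\Omega(u)^2=\min_{x\ge0}\Big\{x^2+\frac{2\pi^2}3+4(u-1)Q(x)\Big\}.$$

The first minimum is over the single variable $\beta/\eta$, and we will see that $\Gamma\asymp\sqrt{kH}$. The second is attained at $x=\log(2u-1)$. Hence $\Omega(u)=\log u+O(1)$ and $\Omega(u)\ge\pi\sqrt{2/3}$.

### 3.2 Main theorems

**Theorem 1.** *Let $t\neq0$ and, for $a>0$, let*
$$\Psi_a(\eta,\beta)=\eta^2k+\beta^2H+\Lambda+\frac{k+p\,e^{-a\eta(\eta+\beta)}}{1+\beta^2}.$$
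*For all $\eta,\beta\ge0$,*
$$c^{-1}\Psi_c(\eta,\beta)\le D_t(\eta,\beta)\le c\,\Psi_{1/c}(\eta,\beta).$$
*Consequently,*
$$\inf_\eta D_t(\eta,0)\asymp k\omega,\qquad\inf_\beta D_t(0,\beta)\asymp\sqrt{pH}+\Lambda,\qquad D_t^*\asymp\sqrt{kH}\,\omega+\Lambda.$$

**Theorem 2.** *Let $t\ne0$ and $\varepsilon\in(0,1)$. Then*
$$\big|D_t^*-2\Gamma\,\Omega(p/k)-\Lambda_*\big|\le\varepsilon\,\Gamma\,\Omega(p/k)+c(\varepsilon)s,\tag{1}$$
$$\big|D_t^*-2\Gamma\omega-\Lambda_*\big|\le c\,(\Gamma\sqrt\omega+s).\tag{2}$$
*For total variation alone,*
$$\Big|\inf_\beta D_t(0,\beta)-\pi\sqrt{pH/6}-\frac12\sum_jd_j\log m_j\Big|\le\varepsilon\sqrt{pH}+c(\varepsilon)s.\tag{3}$$

There is no assumption on the heights, lengths or spacings of the pieces. By (1), along any sequence of signals with $D_t^*/s\to\infty$,
$$D_t^*=(1+o(1))\big(2\Gamma\,\Omega(p/k)+\Lambda_*\big).$$
For $s=o(p)$ evenly spaced spikes, (3) gives $(1+o(1))\pi\sqrt{2sp/3}$.

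**Corollary 1.** *Suppose that $t$ has $s$ nonzero pieces of length $m$, each preceded and followed by at least $m$ zeros. Then*
$$D_t^*=2s\log(p/s)+O(s\sqrt\omega).$$

Indeed, $\mathcal B\ge s(2\beta+\eta m)^2/m\ge s\kappa^2$, with equality when $2\beta=\eta m$. So $\Gamma=s$. Moreover $m_*\asymp m$, so $\Lambda_*=2s\log m+O(s)$, and (2) applies.

To first order, a bump of any length therefore costs the fused Lasso what a spike costs the Lasso. For $s=1$ and $m\asymp p^{1/3}$, the complexity is $(2+o(1))\log p$. It is of order $p^{1/3}\log p$ for the Lasso and $p^{1/3}$ for TV.

### 3.3 The local Gaussian mean width

**Theorem 3.** *Let $\rho,r>0$ and $(\eta,\beta)\ne(0,0)$. Put*
$$R_0=\sqrt{\eta(\eta+\beta)}+\frac\beta{\sqrt p},\qquad\bar r=r\wedge\frac\rho{R_0},\qquad x=\frac{\eta\sqrt p\,\bar r}\rho.$$
*Then*
$$w(\rho B_{\eta,\beta}\cap rB_2)^2\asymp\min\Big\{\bar r^2p,\ \frac{\rho\bar r\sqrt p}{\eta+\beta}\cdot\frac{\log(e+x)}{1+x}\Big\}.$$

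For $x\ge1$, the squared width has order $\rho^2\log(ex)/(\eta(\eta+\beta))$. The bound derived from the $\ell_1$ ball has $\eta^2$ in the denominator, and thus loses a factor $1+\beta/\eta$.

## 4. Minmax MOM estimators without the sparsity equation

### 4.1 Definition

We observe $(X_i,Y_i)_{i\le N}$ with $X_i\in\mathbb R^p$. For a loss $\ell$, write $\ell_t(x,y)=\ell(\langle x,t\rangle,y)$. The oracle $t^*$ minimizes the risk $P\ell_t$ over $\mathbb R^p$, and $\mathcal L_t=\ell_t-\ell_{t^*}$.

Split the sample into $K$ blocks of equal size, with empirical measures $P_{B_1},\dots,P_{B_K}$. Let $\mathrm{MOM}_K[f]$ be a median of the numbers $P_{B_v}f$. Following Lecué and Lerasle (2020), for a norm $\|\cdot\|$ let
$$\hat t\in\operatorname*{argmin}_t\ \sup_{t'}\ \mathrm{MOM}_K[\ell_t-\ell_{t'}]+\lambda(\|t\|-\|t'\|).$$

### 4.2 Assumptions and main result

**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex and $L$-Lipschitz.

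**Assumption 2.** There is a partition $\mathcal I\cup\mathcal O$ of the indices such that the data indexed by $\mathcal I$ are independent. For $i\in\mathcal I$ and all $t$, $\mathbb E\langle X_i,t\rangle^2=\|t\|_2^2$ and $\mathbb E\mathcal L_t(X_i,Y_i)=P\mathcal L_t$. The data indexed by $\mathcal O$ are arbitrary.

**Assumption 3** (local Bernstein condition at radius $r$). If $\|t-t^*\|_2=r$, then $r^2\le AP\mathcal L_t$.

For a nonempty $V\subset\mathcal I$, let $\xi_V=|V|^{-1/2}\sum_{i\in V}\gamma_iX_i$, where the $\gamma_i$ are independent random signs.

**Theorem 4.** *There is an absolute constant $c_0$ such that the following holds. Grant Assumptions 1 and 2, and let $K\ge4|\mathcal O|$. Let*
$$\mathcal D\ge\max_V\mathbb E\operatorname{dist}^2\big(\xi_V,(\partial\|\cdot\|)_{t^*}\big),\qquad\lambda=\frac{c_0L}{\sqrt N},\qquad r=8A\lambda\sqrt{\mathcal D+K}.$$
*If Assumption 3 holds at radius $r$, then with probability at least $1-e^{-K/32}$,*
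$$\|\hat t-t^*\|_2\le r\qquad\text{and}\qquad P\mathcal L_{\hat t}\le r^2/A.$$

**Remark 1.** The sparsity equation at radii $(\rho,r)$ concerns the vectors $h$ with $\|h\|=\rho$ and $\|h\|_2\le r$. It requires that $\langle z,h\rangle\ge4\rho/5$ for some subgradient $z$ at a point within $\rho/20$ of $t^*$.

Take $t^*$ as in Corollary 1, with large positive heights. Let $h$ be minus the indicator of the support, or minus the indicator of the first points of the bumps. All these subgradients are nonpositive on both vectors. The equation therefore forces
$$\rho/r\ge\max\big(\eta\sqrt k,(\eta+\beta)\sqrt s\big).$$
Theorem 3 then gives $w^2/r^2\gtrsim s\sqrt m\,\omega$ for every $(\eta,\beta)$, whereas $D_{t^*}^*\asymp s\log(p/s)$. This is why Theorem 4 is needed.

## 5. Applications

### 5.1 Preliminary tools

The next lemma exchanges a minimum and an expectation. Foygel and Mackey (2014) prove such a bound for distances to scaled subdifferentials under a decomposability condition, which is not needed here.

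**Lemma 1.** *Let $\Phi(\lambda,g)$ be continuous and convex in $\lambda\ge0$, and $1$-Lipschitz in $g$. Suppose that $\mathbb E\Phi(\lambda,G)\to\infty$ as $\lambda\to\infty$. Then, provided the infimum is finite,*
$$\mathbb E\inf_\lambda\Phi(\lambda,G)\ge\min_\lambda\mathbb E\Phi(\lambda,G)-22.$$

We also use Theorem 7.1 of Amelunxen et al. (2014). Let $t^*\neq0$ and $\delta=\mathbb E\min_{\lambda\ge0}\operatorname{dist}^2(G,\lambda(\partial\|\cdot\|)_{t^*})$. Let $\mathbb X$ be an $N\times p$ standard Gaussian matrix. Say that *recovery succeeds* if $t^*$ is the unique minimizer of $\|t\|$ subject to $\mathbb Xt=\mathbb Xt^*$. Recovery succeeds when $N\ge\delta+v$ and fails when $N\le\delta-v$, in each case with probability at least $1-4\exp(-v^2/(8(\delta+v)))$.

### 5.2 Exact recovery with the fused Lasso

Fix $(\eta,\beta)\ne(0,0)$ and let $D^\circ=\inf_\lambda D_{t^*}(\lambda\eta,\lambda\beta)$. A $1$-Lipschitz function of $G$ has variance at most one. Lemma 1 thus gives $\sqrt{D^\circ}-23\le\sqrt\delta\le\sqrt{D^\circ}$, and the following phase transition results.

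**Corollary 2.** *Let $u\ge1$. Recovery by $\|\cdot\|_{\eta,\beta}$ succeeds if $\sqrt N\ge\sqrt{D^\circ}+cu$ and fails if $\sqrt N\le\sqrt{D^\circ}-cu$, in each case with probability at least $1-4e^{-u^2}$.*

The threshold of the best mixture is therefore the number $D^*_{t^*}$ computed in Theorem 2.

### 5.3 The minmax MOM fused Lasso

In this section, the quantities of Definition 2 refer to $t^*\ne0$.

**Assumption 4.** For every $i\in\mathcal I$, every interval $I$ and every $q\in[2,14+2\omega]$,
$$\|\langle X_i,\mathbf 1_I\rangle\|_{L_q}\le M\sqrt{q|I|}.$$

**Theorem 5.** *Grant Assumptions 1, 2 and 4, and let $K\ge4|\mathcal O|$. Take*
$$\eta=c_1(M)\sqrt{\omega/m_*},\qquad\beta=c_1(M)\sqrt{\omega m_*}.$$
*Then Theorem 4 applies to $\|\cdot\|_{\eta,\beta}$ with $\mathcal D=c_2(M)(\sqrt{kH}\,\omega+\Lambda)$. If Assumption 3 holds at the resulting radius, then with probability at least $1-e^{-K/32}$,*
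$$\max\big(\|\hat t-t^*\|_2^2,\ AP\mathcal L_{\hat t}\big)\le c(M)A^2L^2\,\frac{\sqrt{kH}\log(ep/k)+\Lambda+K}N.$$
*For $\eta=0$ and $\beta=(p/H)^{1/4}$, the same holds with $\sqrt{pH}$ in place of $\sqrt{kH}\,\omega$, and Assumption 4 is needed only for $q\le12$.*

The complexity term is always $O(\sqrt{sk}\log(ep/k))$. It is $O(s\log(ep/s))$ when all pieces have length at least of order $k/s$. For the Huber and logistic losses, sufficient conditions for Assumption 3 are given by Chinot et al. (2020a).

The next result shows that no tuning of the Huber RERM improves this rate in empirical prediction error when the jumps are large. Its proof follows the noise barrier argument of Bellec (2018).

**Proposition 1.** *Let the $X_i$ be independent standard Gaussian vectors and $Y_i=\langle X_i,t^*\rangle+\zeta_i$, with noise independent of the design. Let $\psi$ be the derivative of the Huber function. Fix $(\eta,\beta)\ne(0,0)$, and let $\tilde t$ be a Huber RERM with penalty $\lambda\|\cdot\|_{\eta,\beta}$, where $\lambda\ge0$ may depend on the data. Let $\Delta_0$ be the smallest nonzero number among the $|t_i^*|$ and $|t_i^*-t_{i-1}^*|$.*

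*With probability at least $0.9$, either $\|\tilde t-t^*\|_\infty\ge\Delta_0/2$, or*
$$\frac1N\sum_i\langle X_i,\tilde t-t^*\rangle^2\gtrsim\Big(\frac1N\sum_i\psi(\zeta_i)^2\Big)\min\Big(1,\frac{(\sqrt{D^*_{t^*}}-c)_+^2}N\Big).$$

## 6. Conclusion

The complexity of the fused Lasso has three sources: the bias $\mathcal B$, half a logarithm on each side of each jump, and spurious intervals inside the pieces. The $\ell_1$ norm penalizes long spurious intervals and TV penalizes short ones. Together they make such intervals exponentially rare in the product $\eta\beta$, which explains the gain over each norm alone.

Our constants are exact only in the Gaussian setting and when $D_t^*/s\to\infty$. The tuning uses $m_*$ and $\omega$, and we do not address the computation of minmax MOM estimators. The level-set formula below extends to general graphs, but the estimates that follow it are specific to the path.

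## 7. Proof of Theorem 1

Expanding the square for the lower bounds, and taking $n=\max(1,\lceil2\beta/\eta\rceil)$ for the upper bound, we get
$$\max(\eta^2,8\eta\beta)\le\kappa^2(\eta,\beta)\le4\eta^2+8\eta\beta.\tag{4}$$

Call a *run* a maximal sequence of consecutive pieces with the same nonzero sign. Since $b_j=-a_{j+1}$, the sum of $-\sigma_j\chi_j$ over a run equals the number of jumps bordering it, which is $1$ or $2$. Let $E\le2s$ be the total of these numbers.

The nonzero pieces contribute $\eta^2k+\beta^2\sum_{\sigma_j\ne0}\chi_j^2/m_j+2\eta\beta E$ to $\mathcal B$. A zero piece contributes between $\beta^2\chi_j^2/m_j-2\eta\beta|\chi_j|$ and $\beta^2\chi_j^2/m_j$, and $\sum_{\sigma_j=0}|\chi_j|\le E$. Together with $(x+y)^2\le2x^2+2y^2$, this gives
$$\eta^2k+\beta^2H\le\mathcal B\le\min\big\{2(\eta^2k+\beta^2H),\ \eta^2k+\beta^2H+4\eta\beta s\big\}.\tag{5}$$

Let $n_1$ count the nonzero pieces with $\chi_j\ne0$. Every run contains one, so there are at most $2n_1$ zero pieces. By Cauchy–Schwarz, $n_1\le\sqrt{kH}$. Hence the number $n_0$ of pieces with $\sigma_j=0$ or $\chi_j\neq0$ satisfies
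$$n_0\le3(s\wedge\sqrt{kH}).\qquad\text{Also}\quad J\le3s,\quad0<H\le12s\le12k.\tag{6}$$

### 7.1 Deterministic argument

Fix a piece, identify it with $[m]=\{1,\dots,m\}$ and drop the index $j$. For end coefficients $(e,e')\in\{-1,1\}\times\{-1,0,1\}$, a set $S\subset[m]$ and a vector $\xi$, let
$$\partial S=\sum_{i<m}|\mathbf 1_S(i+1)-\mathbf 1_S(i)|+e\mathbf 1_S(1)+e'\mathbf 1_S(m),$$
$$R(\tau)=2\int_\tau^\infty\max_{S\subset[m]}\big\{\xi(S)-\beta\,\partial S-h|S|\big\}\,dh.$$
An end is **open** if its coefficient is $-1$.

Let $R^+$ be this function for $(e,e')=(-a,-b)$. Let $R^-$ be the one built on $-\xi$ with $(e,e')=(a,b)$. For an initial zero piece, take $e=1$ in both. Each jump bordering the piece gives an open end in exactly one of $R^+$ and $R^-$.

**Lemma 2.** *The squared distance from $\xi$ to $(\partial\|\cdot\|_{\eta,\beta})_t$ is a sum over the pieces. A piece contributes $R^+(\eta\sigma)+R^-(-\eta\sigma)$ if $\sigma\ne0$, and $R^+(\eta)+R^-(\eta)$ if $\sigma=0$. Except for an initial zero piece,*
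$$R^+(\tau)+R^-(-\tau)-\frac{(\xi([m])+\beta\chi-\tau m)^2}m$$
*is nonnegative and does not depend on $\tau\in\mathbb R$.*

*Proof.* The directional derivative of the norm at $t$ is a sum over the pieces, so the subdifferential is a product of convex sets $C$. On a nonzero piece, the support function of $C$ is
$$\varphi(u)=\eta\sigma\sum_iu_i+\beta\Big(\sum_{i<m}|u_{i+1}-u_i|-au_1-bu_m\Big).$$
On a zero piece the first term is $\eta\|u\|_1$. An initial zero piece has the additional term $\beta|u_1|$.

In all cases, $\varphi(u)=\sum_\pm\int_0^\infty\varphi(\pm\mathbf 1_{\{\pm u>x\}})\,dx$. Decompose $\langle\xi,u\rangle$ and $\|u\|_2^2$ over the same level sets. This gives
$$\operatorname{dist}^2(\xi,C)=\max_u\big\{2\langle\xi,u\rangle-2\varphi(u)-\|u\|_2^2\big\}\le2\sum_\pm\int_0^\infty\max_S\big\{\pm\xi(S)-\varphi(\pm\mathbf 1_S)-x|S|\big\}\,dx.$$
Conversely, let $u$ be $\xi$ minus its projection on $C$. Then $\pm\xi(S)-\varphi(\pm\mathbf 1_S)\le\pm u(S)$, so each maximum is at most $\sum_i(\pm u_i-x)_+$. The right side is therefore at most $\|u\|_2^2$, and equality holds.

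For the last claim, apply this formula with $\tau$ in place of $\eta\sigma$. Then $C=\tau\mathbf 1+C_0$, where $C_0$ does not depend on $\tau$ and lies in the hyperplane $\{z:z([m])=-\beta\chi\}$. Pythagoras' theorem concludes. ∎

Now let $\xi$ be random and centered. Let $D_j$ be the expected contribution of the piece, $\mathcal B_j$ its term in $\mathcal B$, and $\mu=\beta\chi/m$. There are three cases.

1. If $\sigma\ne0$, then $D_j=\mathcal B_j+\mathbb E[R^+(\mu)+R^-(-\mu)]$.
2. If $\sigma=0$ and $|\mu|\le\eta$, then $\mathcal B_j=0$ and $D_j=\mathbb E[R^+(\eta)+R^-(\eta)]$.
3. If $\sigma=0$ and $\mu>\eta$, then
$$\mathbb E[R^+(\mu)+R^-(\eta)]\le D_j-\mathcal B_j\le\mathbb E[R^+(\mu)+R^-(-\mu)].$$
The lower bound takes $S=[m]$ for $h\in[\eta,\mu]$. The upper bound uses $R^-(\eta)\le R^-(-\eta)$. The case $\mu<-\eta$ is symmetric.

Every $R(\tau)$ in this list has $\tau\ge\nu:=-\beta(e+e')/m$. For $\xi=G$, Lemma 2 also gives $D_j\ge\mathcal B_j+1$ in the first case, so
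$$D_t\ge\mathcal B+s.\tag{7}$$

### 7.2 Control of one piece

For a suitable absolute constant $c$, write $\theta_\pm(\kappa)=\exp(-\kappa^2/2\pm c\kappa)$.

**Lemma 3.** *Let $\xi$ be standard Gaussian, $\tau\ge\nu$ and $\kappa=\kappa(\tau_+,\beta)$. If there are $o$ open ends, put*
$$\Delta=\mathbb ER(\tau)-\frac o2\log_+(m\wedge\tau^{-2}).$$
*Then*
$$\frac{m\,\theta_-(\kappa)}{c(1+\beta^2)}-c\le\Delta\le\frac{c\,m\,\theta_+(\kappa)}{1+\beta^2}+c.\tag{8}$$
*For every $\varepsilon>0$ and $\beta\ge c(\varepsilon)$,*
$$\Big|\Delta-\frac{m\,Q(4\beta\tau_+)}{8\beta^2}\Big|\le\frac{\varepsilon m}{\beta^2}+c(\varepsilon).\tag{9}$$

*Proof.* **Step 1: maximal inequality.** For $n$ a power of two, let
$$Z_{i,n}=n^{-1/2}\max\{|\xi(I)|:I\ni i\text{ an interval},\ |I|\le n\}.$$
Each such $I$ is a disjoint union of dyadic intervals, with at most two of each length $2^l\le n$. For each length there are at most $2n2^{-l}$ candidates. Hence, for $q\ge4$,
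$$\|Z_{i,n}\|_{L_q}\lesssim n^{-1/2}\sum_{2^l\le n}(2n2^{-l})^{1/q}\sqrt{q2^l}\lesssim\sqrt q.\tag{10}$$
Below, $\sum'_n$ denotes a sum over the powers of two less than $2m$.

**Step 2: inner intervals.** Let $U_m(h)$ be the maximum of $\sum_I(\xi(I)-2\beta-h|I|)$ over families of disjoint intervals of $[m]$. For $\tau\ge0$, let
$$Y_i(\tau)=\max_{I\ni i}\frac{(\xi(I)-2\beta-\tau|I|)_+}{|I|}.$$
Then $U_m(h)\le\sum_i(Y_i(\tau)-h+\tau)_+$, so
$$2\int_\tau^\infty U_m(h)\,dh\le\sum_iY_i(\tau)^2.$$
Group the intervals according to $n/2<|I|\le n$, and use $(z-x)_+\le\min(z,z^3/x^2)$. For $q\ge4$, this gives
$$Y_i(0)\le\sum\nolimits'_n\frac2{\sqrt n}\min\Big(Z_{i,n},\frac{nZ_{i,n}^3}{\beta^2}\Big),\qquad\|Y_i(0)\|_{L_q}\lesssim\frac{q^{3/2}}{1+\beta}.\tag{11}$$

For $\tau>0$, let $W_i=\max_{I\ni i}|\xi(I)|/(2\beta+\tau|I|)$. Then $Y_i(\tau)\le Y_i(0)\mathbf 1_{\{W_i>1\}}$. Summing two geometric series and using (4),
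$$\|W_i\|_{L_q}\lesssim\sqrt q\sum\nolimits'_n\frac{\sqrt n}{\beta+\tau n}\lesssim\frac{\sqrt q}\kappa.\tag{12}$$
The function $W_i$ is $\kappa^{-1}$-Lipschitz in $\xi$. Gaussian concentration gives $\mathbb P(W_i>1)\le\exp(-(\kappa-c)_+^2/2)$. Hölder's inequality with exponent $q=\max(2,\kappa^2)$ then yields
$$\mathbb EY_i(\tau)^2\le\|Y_i(0)\|_{L_{2q}}^2\,\mathbb P(W_i>1)^{1-1/q}\lesssim\frac{\theta_+(\kappa)}{1+\beta^2}.\tag{13}$$
For $\tau=0$, the final bound follows directly from (11).

**Step 3: negative $\tau$.** Suppose that $\nu\le\tau<0$. Then $e=1$ and $e'\ge0$, so no end is open. In a nonempty $S$, the rightmost maximal interval $I$ has $\beta\,\partial I\ge-\nu m$, and all the others have $\partial I=2$. For $h<0$, the maximum defining $R$ is thus at most
$$\big(\max_I\xi(I)-(h-\nu)m\big)_++U_m(0).$$
Since $|\tau|\le2\beta/m$,
$$0\le R(\tau)-R(0)\le\frac1m\max_I\xi(I)^2+\frac{4\beta}mU_m(0).$$
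By (10) and (11), the right side has expectation $O(1)$. We may assume from now on that $\tau\ge0$.

**Step 4: the ends.** Let $S_n$ be the partial sums of $\xi$ from one end, and let
$$\Pi(b)=2\int_\tau^\infty\max_{n\le m}(S_n-b-hn)_+\,dh.$$
Dyadic grouping gives $\Pi(b)\le2\sum'_n(Z_{i,n}-b/\sqrt n-\tau\sqrt n/2)_+^2$, where $i$ is the end point. By (10), $\mathbb E(Z_{i,n}-x)_+^2\lesssim1\wedge x^{-2}$ for $x\ge0$. Therefore
$$\mathbb E\Pi(b)\lesssim1+\log_+\frac{m\wedge\tau^{-2}}{1+b^2}.\tag{14}$$
If $\tau^2(1+\beta^2)\le1$, then $\kappa^2\le12$ by (4). Otherwise the logarithm below vanishes. In both cases,
$$\log_+\frac{m\wedge\tau^{-2}}{1+\beta^2}\lesssim\frac{m\,\theta_+(\kappa)}{1+\beta^2}.\tag{15}$$

For $b=0$ we need the exact value. Kac's formula states that a random walk $(T_n)$ with i.i.d. integrable steps satisfies $\mathbb E\max_{0\le n\le m}T_n=\sum_{n=1}^m\mathbb E(T_n)_+/n$. Put $\phi(x)=\mathbb E(G_1-x)_+^2$. Then
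$$\mathbb E\Pi(0)=\sum_{n=1}^m\frac{\phi(\tau\sqrt n)}n=\frac12\log_+(m\wedge\tau^{-2})+O(1),\tag{16}$$
because $|\phi(x)-1/2|\le x$ and $\phi(x)\lesssim x^{-2}$ for $x>0$.

**Step 5: proof of (8).** The expression maximized in $R$ is additive over the maximal intervals of $S$. The whole piece contributes $\xi([m])-(h-\nu)m$. A proper interval has $\partial I=0$ if it touches an open end, $\partial I=1$ if it touches an end with coefficient $0$, and $\partial I=2$ otherwise. Hence
$$\mathbb ER(\tau)\le1+o\,\mathbb E\Pi(0)+\mathbb E\Pi(\beta)+2\int_\tau^\infty\mathbb EU_m(h)\,dh.\tag{17}$$
With (13)–(16), this proves the upper bound.

For the lower bound, fix $\alpha\in(0,1/4]$. Use at each open end an interval of length at most $\alpha m$. Add any family of disjoint intervals in the middle part, whose length is $m'\ge(1-2\alpha)m$. The function $\partial$ is subadditive on disjoint sets, and $\partial I\le2$ for every interval. By Kac's formula,
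$$\Delta\ge2\int_\tau^\infty\mathbb EU_{m'}(h)\,dh-c(\alpha).\tag{18}$$
Cut the middle part into intervals of length $n$ and keep those with a positive contribution. The first term in (18) is then at least
$$\lfloor m'/n\rfloor\,\phi\big((2\beta+\tau n)/\sqrt n\big).$$
Take $\alpha=1/4$. If $\tau^2(1+\beta^2)\le1$, choose $n=\lceil1+\beta^2\rceil$, so that the argument of $\phi$ is at most $4$. Otherwise choose $n$ attaining $\kappa$. Then $n\le1+2\beta/\tau\le3(1+\beta^2)$ and $\phi(\kappa)\gtrsim e^{-(\kappa+2)^2/2}$. This proves (8).

**Step 6: proof of (9).** Let $W$ be a Brownian motion and $y,b>0$. Let $V(T,y,b)$ be the supremum of $\sum(W_v-W_u-y(v-u)-b)$ over finite families of nonoverlapping intervals $[u,v]\subset[0,T]$. Then
$$\frac{Ty}{e^{2yb}-1}-b\le\mathbb EV(T,y,b)\le\frac{Ty}{e^{2yb}-1}.\tag{19}$$
This growth rate is that of Łochowski and Miłoś (2013), and we include a short proof.

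Reflect $W_u-yu$ in $[0,b]$, starting from $0$. Let $\Xi$ be the reflected process and $N_T$ the total push at $b$. The increment of $W_u-yu$ over an interval is at most $b$ plus the push at $b$ during that interval. Equality holds from the start of an excursion away from $0$ to its last visit to $b$ before time $T$. Thus $V=N_T$.

Define $f(0)=0$ and $f'(x)=(e^{2yx}-1)/(e^{2yb}-1)$. Then $f''/2-yf'=y/(e^{2yb}-1)$, $f'(0)=0$ and $f'(b)=1$. Itô's formula gives $\mathbb EN_T=Ty/(e^{2yb}-1)-\mathbb Ef(\Xi_T)$. Since $0\le f\le b$, (19) follows.

Embedding the Gaussian walk in $W$ gives $\mathbb EU_m(h)\le mh/(e^{4\beta h}-1)$. The last term of (17) is therefore at most $mQ(4\beta\tau)/(8\beta^2)$. By (14), $\mathbb E\Pi(\beta)\le\varepsilon m/\beta^2+c(\varepsilon)$. This proves the upper bound in (9).

For the lower bound, let $n=\lceil T\beta^2\rceil$ and $u_\beta(y)=(\beta/n)\,\mathbb EU_n(y/\beta)$. We know that $0\le u_\beta(y)\le y/(e^{4y}-1)$. The functional $V$ is a supremum of continuous functionals of the path. Donsker's theorem, Fatou's lemma and (19) thus give
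$$\liminf_{\beta\to\infty}u_\beta(y)\ge\frac y{e^{4y}-1}-\frac2T.$$
By dominated convergence, we can fix $T=T(\varepsilon)$ such that, for $\beta\ge c(\varepsilon)$,
$$\int_0^\infty\Big(\frac y{e^{4y}-1}-u_\beta(y)\Big)dy\le\varepsilon.$$
Consequently, for all $\tau\ge0$,
$$2\int_\tau^\infty\mathbb EU_n(h)\,dh\ge\frac n{\beta^2}\Big(\frac{Q(4\beta\tau)}8-2\varepsilon\Big).$$
Use $\mathbb EU_{m'}\ge\lfloor m'/n\rfloor\mathbb EU_n$ in (18) with $\alpha=\varepsilon\wedge1/4$, and rescale $\varepsilon$. ∎

### 7.3 Summing over the pieces

Put $\eta_j=\eta\mathbf 1_{\{\sigma_j=0\}}$ and $\tau_j=\max(\eta_j,\beta|\chi_j|/m_j)$. Define
$$\Lambda(\eta,\beta)=\frac12\sum_jd_j\log_+(m_j\wedge\tau_j^{-2}),\qquad\mathcal R=D_t(\eta,\beta)-\mathcal B-\Lambda(\eta,\beta).$$
In the three cases of Section 7.1, each $R(\tau)$ with an open end has $\tau=\tau_j$. Moreover, either $\tau=\eta_j$, or both $|\tau|$ and $\eta_j$ are at most $2\beta/m_j$.

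In the latter case we may replace $\tau_+$ by $\eta_j$ in the bounds on $\Delta$. In (9) this costs $O(1)$, because $Q$ is $1$-Lipschitz on $\mathbb R_+$. In (8), either $m_j\le1+\beta^2$ and all terms are $O(1)$, or both values of $\kappa$ are $O(1)$ by (4).

Write now $\theta_\pm=\theta_\pm(\kappa(\eta,\beta))$. Summation gives
$$\frac{k+p\theta_-}{c(1+\beta^2)}-cJ\le\mathcal R\le c\,\frac{k+p\theta_+}{1+\beta^2}+cJ,\tag{20}$$
and, for $\beta\ge c(\varepsilon)$,
$$\Big|\mathcal R-\frac{kQ(0)+(p-k)Q(4\eta\beta)}{4\beta^2}\Big|\le\frac{\varepsilon p}{\beta^2}+c(\varepsilon)J.\tag{21}$$
These bounds also hold for $t=0$, with $k=0$, $J=1$ and $\mathcal R=D_0$.

**Upper bound.** The nonzero pieces contribute at most $\Lambda$ to $\Lambda(\eta,\beta)$. By (15), a zero piece contributes at most $\log(1+\beta^2)+cm_j\theta_+/(1+\beta^2)$. There are at most $2n_1$ zero pieces. Each of the $n_1$ nonzero pieces with $\chi_j\ne0$ satisfies
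$$\log(1+\beta^2)\le\log m_j+\beta^2\chi_j^2/m_j.$$
Hence $\Lambda(\eta,\beta)\lesssim\Lambda+\beta^2H+p\theta_+/(1+\beta^2)$. The upper bound follows from (4)–(6) and (20).

**Lower bound.** A nonzero piece has $d_j\ge1$ and $\log m_j\le\log_+(m_j\wedge\tau_j^{-2})+m_j\tau_j^2$. Thus $\Lambda\le s+2\Lambda(\eta,\beta)+\beta^2H$. Use (7) to absorb $cJ$ in (20), then apply (4) and (5).

**Optimization.** The choice $\eta=c\sqrt{\omega/m_*}$, $\beta=c\sqrt{\omega m_*}$ gives $D_t^*\lesssim\sqrt{kH}\,\omega+\Lambda$.

Conversely, let $x=\eta(\eta+\beta)$. By (6), $\eta^2k+\beta^2H\gtrsim x\sqrt{kH}$ and $\beta^2H+\Lambda\gtrsim(1+\beta^2)H$. The arithmetic–geometric mean inequality gives
$$\Psi_a\gtrsim\Lambda+\sqrt{kH}\,\big(1+x+\sqrt{p/k}\,e^{-ax/2}\big).$$
For fixed $a$, this is at least of order $\Lambda+\sqrt{kH}\,\omega$. When $\eta=0$, it is at least of order $\Lambda+\sqrt{pH}$, which is attained at $\beta^2=\sqrt{p/H}$. When $\beta=0$, we have $\Psi_a\asymp k(1+\eta^2)+pe^{-a\eta^2}$, whose minimum has order $k\omega$. ∎

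## 8. Proof of Theorem 2

### 8.1 Preliminary bounds

Let $y=\beta/\eta$. By (4) and (5),
$$\frac{k+y^2H}{4+8y}\le\frac{\mathcal B}{\kappa^2}\le\frac{\min\{2(k+y^2H),\ k+y^2H+4ys\}}{8y}.$$
Take $y=m_*$ on the right. On the left, use $H\le12k$ for the first estimate below, and $y^2\ge(y+\frac12)^2-(y+\frac12)$ for the second. We obtain
$$c^{-1}\sqrt{kH}\le\Gamma\le\tfrac12\sqrt{kH},\qquad\big|\Gamma-\tfrac14\sqrt{kH}\big|\le2s.\tag{22}$$
A minimizing ratio $y$ exists and satisfies $m_*+y^2/m_*\le4(1+y)$. Since $m_*\gtrsim1$, this gives $1+y\asymp m_*$.

We next compare $\Lambda(\eta,\beta)$ with $\Lambda_*$, using $\log(1+x)\le\sqrt x$. First,
$$\log_+(m_j\wedge m_*)\le\log_+(m_j\wedge\tau_j^{-2})+\tau_j\sqrt{m_j\wedge m_*}.$$
At most $n_0$ of the $\tau_j$ are nonzero. By (5) and (6),
$$\sum_j\tau_j^2(m_j\wedge m_*)\le\beta^2H+n_0\eta^2m_*\le3\mathcal B.$$
Cauchy–Schwarz gives
$$\Lambda(\eta,\beta)\ge\Lambda_*-c\sqrt{(s\wedge\Gamma)\,\mathcal B}.\tag{23}$$
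In the other direction,
$$\Lambda(\eta,\beta)-\Lambda_*\le\sum_j\sqrt{\frac{m_j\wedge\eta_j^{-2}}{m_*}}\lesssim\sqrt{s\Gamma}+\min\Big\{\frac s{\eta\sqrt{m_*}},\sqrt{\frac{sp}{m_*}}\Big\}.\tag{24}$$

### 8.2 Proof of (2)

Choose a minimizing ratio, and scale $(\eta,\beta)$ so that $\kappa=\sqrt{2\omega}+c_1$. For $c_1$ large enough, $p\theta_+\le k$. By (4) and $1+y\asymp m_*$, we have $\eta^2m_*\gtrsim1$ and $1+\beta^2\gtrsim m_*$. Then (20) and (24) give
$$D_t\le\Gamma\kappa^2+\Lambda_*+c(\Gamma+s),$$
which is the upper bound.

For arbitrary $(\eta,\beta)$, write $\mathcal B=\Gamma x^2$. Then $x\ge\kappa$, and $\beta^2\le\mathcal B/H\le m_*x^2$. By (20) and (23),
$$\frac{D_t-\Lambda_*+cs}\Gamma\ge x^2-cx+\frac{\exp(\omega-(x+c)^2/2)}{c(1+x^2)}.$$
Suppose that $x+c\le\sqrt{2\omega}-c_2$. The exponent is then at least $c_2\sqrt{\omega/2}$. For a large enough absolute constant $c_2$, the last term exceeds $2\omega$, while $x^2-cx\ge-c^2/4$. In the opposite case, $x^2-cx\ge2\omega-O(\sqrt\omega)$. This proves (2).

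### 8.3 Proof of (1) and (3)

Since $\Omega(p/k)=\omega+O(1)$, (2) implies (1) when $\omega$ is large in terms of $\varepsilon$. We may therefore assume that $p\le c(\varepsilon)k$. Then (2) also implies (1) when $\Gamma/s$ is bounded by any fixed function of $\varepsilon$. So we may take $\Gamma/s$ as large as needed, and with it $m_*=\sqrt{kH}/H\gtrsim\Gamma/s$.

Let
$$F(\eta,\beta)=\eta^2k+\beta^2H+\frac{kQ(0)+(p-k)Q(4\eta\beta)}{4\beta^2}.$$
Substitute $x=4\eta\beta$ and use $Q(0)=\pi^2/6$. This gives
$$\min F=\min_\beta\Big\{\beta^2H+\frac{k\,\Omega(p/k)^2}{16\beta^2}\Big\}=\frac12\sqrt{kH}\,\Omega(p/k).$$
The minimum is attained at $4\eta\beta=\log(2p/k-1)$ and $\beta^2=m_*\Omega(p/k)/4$. By (22), it is within $c(\varepsilon)s$ of $2\Gamma\,\Omega(p/k)$.

Since $p/\beta^2\le c(\varepsilon)F$, we may apply (21) with a smaller parameter so that its error is at most $\varepsilon F+c(\varepsilon)s$. At the minimizer $\beta$ is large, so (5), (21) and (24) give
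$$D_t\le(1+2\varepsilon)\min F+\Lambda_*+c(\varepsilon)s.$$
Conversely, (23) gives $\Lambda(\eta,\beta)\ge\Lambda_*-\varepsilon\mathcal B-c(\varepsilon)s$. If $\beta\ge c(\varepsilon)$, then (5) and (21) give
$$D_t\ge(1-2\varepsilon)F+\Lambda_*-c(\varepsilon)s.$$
If $\beta<c(\varepsilon)$, then (20) gives $D_t\ge\Lambda_*+k/c(\varepsilon)-c(\varepsilon)s$. As $k=m_*\sqrt{kH}$ and $m_*$ is large, the middle term exceeds $\min F$. Rescaling $\varepsilon$ proves (1).

For (3), put $\eta=0$, so that $\mathcal B=\beta^2H$. The proof of (23) gives
$$0\le\frac12\sum_jd_j\log m_j-\Lambda(0,\beta)\le c\sqrt{s\mathcal B}.$$
If $\sqrt{pH}\le c(\varepsilon)s$, then (3) follows from (20), with $\beta^2=\sqrt{p/H}$ for the upper bound. Otherwise $\sqrt{p/H}$ is large, and the preceding argument applies to $F(0,\beta)=\beta^2H+\pi^2p/(24\beta^2)$. Its minimum is $\pi\sqrt{pH/6}$. ∎

## 9. Proofs of Lemma 1 and Theorem 3

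**Lemma 1.** Let $v$ be the minimum of $\mathbb E\Phi$, attained at $\lambda_*$. Let $[\lambda_-,\lambda_+]=\{\lambda\ge0:\mathbb E\Phi\le v+9\}$, with midpoint $\lambda_0$. By Chebyshev's inequality, with probability at least $3/4$, we have $|\Phi-\mathbb E\Phi|\le4$ at these four points.

On this event, $\Phi(\lambda_+)>\Phi(\lambda_*)$. The same holds at $\lambda_-$ unless $\lambda_-=0$. So the minimum of $\Phi$ lies in $[\lambda_-,\lambda_+]$, where $\Phi\le v+13$. For $\lambda$ in this interval, convexity gives
$$\Phi(\lambda)\ge2\Phi(\lambda_0)-\Phi(2\lambda_0-\lambda)\ge v-21.$$
Thus $\inf_\lambda\Phi$ has median at least $v-21$. Its variance is at most one, so its mean is at least $v-22$. ∎

**Theorem 3.** Put $\alpha=\eta+\beta$ and $R=\rho/r$. We have $\|t\|_2^2\le\|t\|_1\|t\|_\infty$ and $\alpha\|t\|_\infty\le\|t\|_{\eta,\beta}$. Hence $\|t\|_{\eta,\beta}\ge R_0\|t\|_2/2$. It follows that replacing $r$ by $\bar r$ changes the width by at most a factor $2$, so we assume $R\ge R_0$.

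The indicator of an interval of length $p\wedge\lceil\alpha/\eta\rceil$ satisfies $\|t\|_{\eta,\beta}\lesssim R_0\|t\|_2$. The width $w$ is therefore at least of order $r$. The claimed expression is also at least of order $r^2$, because $\eta\alpha\le R^2$ and $\alpha\le2R\sqrt p$.

By duality, $w/r=\mathbb E\min_{\lambda\ge0}\{\lambda R+\operatorname{dist}(G,\lambda C)\}$, where $C$ is the dual unit ball. Lemma 1 gives
$$w/r=\min_\lambda\big\{\lambda R+\sqrt{D_0(\lambda\eta,\lambda\beta)}\big\}+O(1).$$
Apply (20) with $t=0$, and put $y=\lambda^2\alpha^2$. The ratio of $1+y$ to $1+\lambda^2\beta^2$ lies between $1$ and $2(1+\lambda^2\eta^2)$, so it can be absorbed in the exponential. It remains to find, for each fixed $a>0$, the order of
$$\min_{y\ge0}\Big\{\frac{yR^2}{\alpha^2}+\frac{p\,e^{-ay\eta/\alpha}}{1+y}\Big\}.$$
If $R\ge\alpha\sqrt p$, this has order $p$, as claimed. Otherwise put $\epsilon=R/(\alpha\sqrt p)\le1\wedge x^{-1}$ and $z=\epsilon y$. The minimum becomes
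$$\frac{R\sqrt p}\alpha\,\min_{z\ge0}\Big\{z+\frac{e^{-axz}}{\epsilon+z}\Big\}.$$
The last minimum has order $1$ when $x\le1$. When $x\ge1$, the substitution $u=xz$ shows that it equals $x^{-1}\min_u\{u+x^2e^{-au}/(\epsilon x+u)\}$, which has order $\log(e+x)/x$. ∎

## 10. Proof of Theorem 4

Let $C=(\partial\|\cdot\|)_{t^*}$, and let $z^\circ$ be its element of least Euclidean norm. Jensen's inequality gives $\|z^\circ\|_2\le\sqrt{\mathcal D}$. The function $\varpi(h)=\max_{z\in C}\langle z-z^\circ,h\rangle$ is nonnegative and sublinear. Put
$$\rho=8r\sqrt{\mathcal D+K},\qquad T=\{h:\|h\|_2\le r,\ \varpi(h)\le\rho\}.$$
Then $\lambda\rho=r^2/A$. Let $\mathcal E$ be the event that, for every $h\in T$, more than $K/2$ blocks satisfy
$$|(P_{B_v}-P)\mathcal L_{t^*+h}|\le\lambda\rho/8.$$

### 10.1 Deterministic argument

The functions $g_v(h)=P_{B_v}\mathcal L_{t^*+h}+\lambda(\|t^*+h\|-\|t^*\|)$ are convex and vanish at $0$. For $h\in T$, we have $\|t^*+h\|-\|t^*\|\ge\varpi(h)-\rho/8$. On $\mathcal E$, a majority of the blocks therefore satisfy
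$$g_v(h)\ge P\mathcal L_{t^*+h}+\lambda\varpi(h)-\lambda\rho/4.\tag{25}$$
On the boundary of $T$, either $\varpi(h)=\rho$, or $\|h\|_2=r$ and Assumption 3 applies. In both cases the right side is at least $3\lambda\rho/4$. By convexity along rays, the median of the $g_v(h)$ is at least $3\lambda\rho/4$ for every $h\notin T$. It is at least $-\lambda\rho/4$ on $T$.

The minmax criterion at $t^*$ is thus at most $\lambda\rho/4$. The criterion at $\hat t$ is no larger, and it dominates the median of the $g_v(\hat t-t^*)$. Hence $\hat t-t^*\in T$, and (25) gives $P\mathcal L_{\hat t}\le\lambda\rho/2$.

### 10.2 Control of the stochastic event

This step follows Chinot et al. (2020b). For $h\in T$,
$$\langle\xi_V,h\rangle\le r\operatorname{dist}(\xi_V,C)+\rho+r\sqrt{\mathcal D}.$$
Therefore $r\sqrt K+\mathbb E\sup_T\langle\xi_V,h\rangle\le2\rho$.

Let $V$ be the union of the blocks that contain no outlier, and put
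$$Z=\sup_{h\in T}\sum_{B_v\subset V}\min\Big(1,\frac{8|(P_{B_v}-P)\mathcal L_{t^*+h}|}{\lambda\rho}\Big).$$
On these blocks, $\mathbb E|(P_{B_v}-P)\mathcal L_{t^*+h}|\le Lr\sqrt{K/N}$. Apply symmetrization and contraction first to the blocks and then to the observations. This gives
$$\mathbb EZ\le\frac{cKL}{\lambda\rho\sqrt N}\Big(r\sqrt K+\mathbb E\sup_{h\in T}\langle\xi_V,h\rangle\Big)\le\frac{2cK}{c_0}\le\frac K{16}$$
for $c_0$ large enough. By McDiarmid's inequality, $Z\le3K/16$ with probability at least $1-e^{-K/32}$. At most $K/4$ blocks contain an outlier, so $\mathcal E$ then holds. ∎

## 11. Proofs of Theorem 5 and Proposition 1

**Theorem 5.** In this proof, constants may depend on $M$. Let $q_0=12+2\omega$. The variables $\gamma_i\langle X_i,\mathbf 1_I\rangle$ are symmetric. Since $(2l-1)!!\ge(2l/e)^l$, their even moments up to order $q_0+2$ are at most those of a centered Gaussian with variance $eM^2|I|$. Expanding even powers gives
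$$\|\xi_V(I)\|_{L_q}\lesssim\sqrt{q|I|},\qquad2\le q\le q_0.$$
We repeat the upper bound of Section 7 with $\xi=\xi_V$. Section 7.1 uses only that $\xi$ is centered. Bounds (10) and (12) hold for $q\le q_0$, and (11) holds for $q=4$ because $q_0\ge12$.

Gaussianity was used in two other places. In place of (16), use (14) with $b=0$. In place of (13), apply Markov's inequality to (12) with $q=q_0\wedge\kappa^2/c$, the case of bounded $\kappa$ being trivial. Cauchy–Schwarz then gives
$$\mathbb EY_i(\tau)^2\lesssim\frac{e^{-\kappa^2/c}+e^{-q_0/2}}{1+\beta^2}.$$
The other steps are unchanged, with this numerator in place of $\theta_+$. Since $pe^{-q_0/2}\le k$,
$$\mathbb E\operatorname{dist}^2\big(\xi_V,(\partial\|\cdot\|_{\eta,\beta})_{t^*}\big)\le c\,\Psi_{1/c}(\eta,\beta).$$
For the stated parameters, this is $O(\sqrt{kH}\,\omega+\Lambda)$, and Theorem 4 applies. When $\eta=0$, no exponential factor is needed, so $q_0=12$ suffices. ∎

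**Proposition 1.** Condition on the noise, and assume that the vector $\psi(\zeta)$ is nonzero. Let $\mathbb X$ be the design matrix. Then $g=\mathbb X^\top\psi(\zeta)/\|\psi(\zeta)\|_2$ is standard Gaussian.

Let $x$ be the distance from $g$ to the cone generated by $C=(\partial\|\cdot\|_{\eta,\beta})_{t^*}$. When $x>0$, there is a unit vector $u$, depending only on $g$, with $\langle g,u\rangle=x$ and $\langle z,u\rangle\le0$ for all $z\in C$.

Put $h=\tilde t-t^*$. If $\|h\|_\infty<\Delta_0/2$, then $\tilde t$ keeps the signs of all nonzero entries and jumps of $t^*$. Its subdifferential is then contained in $C$. The optimality condition gives $\langle\psi(\zeta-\mathbb Xh),\mathbb Xu\rangle\le0$. As $\psi$ is $1$-Lipschitz,
$$x\|\psi(\zeta)\|_2=\langle\psi(\zeta),\mathbb Xu\rangle\le\|\mathbb Xh\|_2\|\mathbb Xu\|_2.$$
Given $g$, the variable $\|\mathbb Xu\|_2^2-x^2$ is chi-squared with $N-1$ degrees of freedom. It is thus at most $20N$ with probability at least $0.95$. By Lemma 1 and Chebyshev's inequality, $x\ge\sqrt{D^*_{t^*}}-c$ with probability at least $0.95$. On both events,
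$$\|\mathbb Xh\|_2^2\ge\|\psi(\zeta)\|_2^2\,\frac{x^2}{x^2+20N},$$
and the claim follows. ∎
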